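# Deep Residual Policies for Constrained Convex Control: No Spurious Stationary Points and Global Convergence from Infeasible Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive convex approximation methods for constrained reinforcement learning with neural policies come with local guarantees. They approach a Karush–Kuhn–Tucker (KKT) point from a feasible start, and may stall at an infeasible point otherwise. We show that depth removes both limitations for linear Gaussian systems with convex average costs and constraints, in any dimension. Consider a sufficiently wide and deep residual policy with small weight decay. Below any prescribed level of the weight decay term, every stationary point of the exact-penalty training problem is feasible and ε-optimal among all history-dependent controllers. The network is not linearized around its initialization. As a consequence, a model-free single-loop algorithm, run on one trajectory from a possibly infeasible policy, almost surely has only feasible, ε-optimal limit points. If the blocks are trained one at a time with exact gradients, the optimization error at depth $L$ is $O(1/L)$. Width cannot replace depth: on a scalar constrained linear-quadratic regulator, the depth-one network has an infeasible strict local minimum at every large width.

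**Index Terms:** Constrained reinforcement learning, residual networks, optimization landscape, global convergence.

## I. Introduction

### A. Background

In constrained reinforcement learning, an agent minimizes one long-run average cost while keeping several others below given limits. With continuous states and actions, the policy is usually a deep neural network (DNN). Both the objective and the constraints are then non-convex in its weights.

Wang, Liu and Lin [1], building on [2], [3], train such policies with a single-loop deep actor-critic (SLDAC) algorithm. Their guarantee is local in two ways. From a feasible initial point, it gives an approximate KKT point, whose cost is not compared with the optimum. From an infeasible initial point, the iterates may end in an *undesired set*, which consists of the infeasible stationary points of the constraint violation. The suggested remedy is to try several random initializations.

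One of their test problems, the constrained linear-quadratic regulator (CLQR), shows how much this leaves open. Its dynamics are linear and its costs are convex, but a nonlinear policy makes the closed loop nonlinear. The Q function of such a policy can have several local minima in the action, and Section V shows that the undesired set is then a real obstruction. We ask whether some policy network eliminates the undesired points and makes the remaining KKT points globally near-optimal. For linear dynamics and convex costs, a deep residual network with weight decay does both.

### B. Related Works

*Constrained policy optimization.* Convergence of convex approximation methods to stationary points is studied in [1]–[4]. Global results for policy gradient methods usually rest on the performance difference lemma or on convexity in the occupancy measure [5]–[7]; see [8] for a recent single-loop penalty method. The arguments of [5]–[7] need a policy that can reweight all actions, or a one-step improvement problem with no bad stationary point. Neither is available for the mean of a Gaussian policy when its Q function is non-convex.

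*Policy gradient for linear systems.* Global convergence over linear gains is due to [9]. Nearly linear regulators are treated in [10]. Recent results for neural state feedback concern scalar systems with ReLU policies that reduce to two gains [11], [12]. Neural controllers driven by past disturbances are analyzed in [13], where the problem is convex in the network outputs. In continuous time, global convergence is obtained when the Hamiltonian is convex in the input [14]; the Q function of a discrete-time problem need not be. To our knowledge, no earlier result excludes spurious stationary points for a finite, deep state-feedback network on a multidimensional discrete-time regulator, even without constraints.

*Residual networks.* Benign critical points of compositions of near-identity maps were found for supervised learning in [15]–[17]. Owhadi [18] observed that minimizers of weight-decayed residual networks obey a Hamiltonian conservation law, which nearly equalizes the weight norms across layers. Lemma 5 is a version of this idea for arbitrary constrained stationary points. Our coupling calculation is related to the sufficiency proof of the stochastic maximum principle [19], and its conclusion is a form of invexity [20]. Growing a residual network by functional gradient steps appears in [21].

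### C. Contributions

- **A common descent direction.** For any smooth policy and any competitor, a single perturbation moves every cost at least as far as the competitor's cost, to first order (Theorem 1). No distribution mismatch coefficient appears. The perturbation changes the actions and also displaces the policy's input. One residual block of fixed size approximates its effect, however rough the policy is.
- **No spurious stationary points.** For a sufficiently wide and deep residual policy, all stationary points below a prescribed weight decay level are exactly feasible and ε-optimal (Theorem 2). This is the main result.
- **Global convergence.** A single-loop algorithm approaches these points almost surely without a feasible start (Theorem 3). Block-by-block training has optimization error $O(1/L)$ (Theorem 4).
- **A separation.** Theorem 2 fails at depth one for every large width, and it fails at every depth without weight decay (Theorem 5).

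Section II gives the model and Section III the algorithm. Section IV contains the analysis, Section V the separation, and Section VI the conclusion. No result of [1] is used in the proofs.

## II. Preliminaries

### A. Problem Formulation

The state $s_t\in\mathbb R^{n_s}$ starts from a fixed $s_0$ and follows

$$s_{t+1}=Xs_t+Ya_t+\tilde w_{t+1},\qquad a_t=u_t+\sigma\xi_t .$$

The input $u_t\in\mathcal A\subset\mathbb R^{n_a}$ is the mean of a Gaussian action. The $\xi_t$ are i.i.d. standard Gaussian vectors, and the $\tilde w_t$ form an independent i.i.d. centered Gaussian sequence. The exploration level $\sigma\ge0$ is fixed; only Theorem 3 needs $\sigma>0$.

The stage costs are $C_0,\dots,C_I$, with the constraint limits already subtracted. Put $c_i(s,u)=\mathbb E\,C_i(s,u+\sigma\xi_0)$ and $w_{t+1}=\sigma Y\xi_t+\tilde w_{t+1}$, so that

$$s_{t+1}=Xs_t+Yu_t+w_{t+1}. \tag{1}$$

A *controller* $\pi$ is any randomized, history-dependent rule for choosing $u_t\in\mathcal A$. Its costs and the optimal value are

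$$J_i(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c_i(s_t,u_t),\qquad J^*=\inf\{J_0(\pi):J_i(\pi)\le0,\ 1\le i\le I\}.$$

A *policy* is a controller $u_t=\mu(s_t)$ with $\mu$ measurable. It is *smooth* if $\mu$ is $C^2$ with bounded first and second derivatives. We write $D\mu$ for the Jacobian. For $\lambda\in\mathbb R_+^{I+1}$, put $J_\lambda=\sum_{i=0}^I\lambda_iJ_i$, and use the same notation for other quantities indexed by $i$.

*Example 1 (CLQR).* Positive semidefinite quadratic costs give Example 3 of [1], with Gaussian noise and bounded inputs. For an unstable plant with a known stabilizing gain $K_0$, replace $X$ by $X+YK_0$ and $C_i(s,a)$ by $C_i(s,K_0s+a)$.

### B. Neural Network Parameterization

The policy has width $m$, depth $L$ and parameter $\theta=(z_1,\dots,z_L)$, where $z_n=(W_n,B_n)$:

$$x_0=s,\qquad x_n=x_{n-1}+W_n\phi(x_{n-1}),\qquad \mu_\theta(s)=\sum_{n=1}^LB_n\psi(x_{n-1}). \tag{2}$$

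The feature maps $\phi,\psi:\mathbb R^{n_s}\to\mathbb R^m$ are fixed and shared by all blocks.

- The residual features are $\phi_j(x)=\tanh(\omega_j^\top x+\omega_j')$, where $(\omega_j,\omega'_j)_{j\ge1}$ is dense in $\mathbb R^{n_s+1}$. Independent Gaussian draws have this property almost surely.
- The readout features $\psi_j$ are nonnegative and sum to one. They are $C^2$ with bounded first and second derivatives. They have centers $k_j$, depending on $m$, such that

$$\lim_{m\to\infty}\sum_j\psi_j(x)\min\{1,|x-k_j|\}=0\quad\text{for every }x. \tag{3}$$

Softmax layers and spline bases on expanding, refining grids are examples of such readouts.

Let $\mathcal A^m$ denote the matrices whose $m$ columns lie in $\mathcal A$. The parameter set is

$$\Theta=\Big\{\theta:\ B_n\in q_n\mathcal A^m\text{ for some }q_n\ge0\text{ with }\textstyle\sum_nq_n=1\Big\}.$$

Under Assumption 1 below, it is closed and convex with nonempty interior, and each $\mu_\theta$ is a smooth policy. We write $J_i(\theta)=J_i(\mu_\theta)$. Parameters carry the Frobenius norm, and the weight decay is

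$$R(\theta)=\frac{\rho L}{2}\|\theta\|^2 .$$

This is ordinary weight decay of strength $\rho$ when the branches in (2) are scaled by $L^{-1/2}$.

### C. Assumptions on the Problem Structure

**Assumption 1.**

1. $X$ has spectral radius less than one, and $w_t$ has a positive definite covariance.
2. $\mathcal A$ is compact and convex, contains $0$, and has nonempty interior.
3. Each $C_i$ is convex and has a Lipschitz gradient.
4. For some $\kappa>0$, some controller satisfies $J_i\le-\kappa$ for all $i\ge1$.

The controller in item 4 need not be known or representable by the network. Under any controller, $s_t$ is a Gaussian vector with bounded covariance plus a bounded vector. Its moments are therefore uniformly bounded, and $|J_i(\pi)|\le\bar C$ for a constant $\bar C$. Fix any

$$\Lambda>(2\bar C+1)/\kappa,\qquad \bar R\ge(2+\Lambda)\bar C+1 .$$

With $J=(J_0,\dots,J_I)$, the training objective is the exact penalty function

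$$\Phi(\theta)=\mathcal P(J(\theta))+R(\theta),\qquad \mathcal P(x)=x_0+\Lambda\max\{0,x_1,\dots,x_I\}.$$

Let $\bar\Theta=\{\theta\in\Theta:R(\theta)\le\bar R\}$. Since $-\bar C\le\mathcal P(J)\le(1+\Lambda)\bar C$,

$$\{\theta\in\Theta:\Phi(\theta)\le\Phi(0)+1\}\subset\bar\Theta. \tag{4}$$

Any other sublevel set can be included by increasing $\bar R$.

**Definition 1.** A point $\theta\in\Theta$ is *$\lambda$-stationary* if

$$\langle\nabla J_\lambda(\theta)+\nabla R(\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta. \tag{5}$$

It is a *stationary point of $\Phi$* if (5) holds for some $\lambda\in\partial\mathcal P(J(\theta))$, that is, for some $\lambda\ge0$ with

$$\lambda_0=1,\qquad\sum_{i\ge1}\lambda_i\le\Lambda,\qquad\sum_{i\ge1}\lambda_iJ_i(\theta)=\Lambda\max\{0,J_1(\theta),\dots,J_I(\theta)\}. \tag{6}$$

The feasible stationary points of $\Phi$ are the KKT points of $\min\{J_0+R:J_i\le0,\ i\ge1\}$ over $\Theta$ whose multipliers sum to at most $\Lambda$. The infeasible ones play the role of the undesired set.

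## III. Algorithmic Framework

### A. Sampling and Storage

At iteration $t$, the agent takes one action $a_t=\mu_{\theta_t}(s_t)+\sigma\xi_t$. It stores the observed costs and the score $\mathsf z_t=\sigma^{-1}\partial_\theta\mu_{\theta_t}(s_t)^\top\xi_t$. For $t\ge1$, put

$$T_t=\lceil\sqrt t\,\rceil,\qquad N_t=\lceil\log^2t\rceil,\qquad n_t=t-T_t-2N_t .$$

Old observations are reused without importance weights, as in [1], [2], in likelihood-ratio estimates of the type in [22]:

$$\hat J_i^t=\frac1{T_t}\sum_{l=t-T_t}^{t-1}C_i(s_l,a_l),\qquad \hat g_i^t=\Pi_t\Big[\frac1{T_t}\sum_{l=t-T_t}^{t-1}C_i(s_l,a_l)\sum_{j=l-N_t}^l\mathsf z_j\Big]. \tag{7}$$

Here $\Pi_t$ projects onto the ball of radius $\log t$.

### B. The Actor Module

For a fixed $\zeta>0$, the actor solves the convex problem

$$\bar\theta_t=\arg\min_{\theta\in\Theta}\ \mathcal P\Big(\big(\hat J_i^t+\langle\hat g_i^t,\theta-\theta_t\rangle\big)_{i=0}^I\Big)+R(\theta)+\zeta\|\theta-\theta_t\|^2. \tag{8}$$

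This merges the objective update and the feasibility update of [1]–[3].

> **Algorithm 1.** Choose any $\theta_0\in\bar\Theta$. For $t=0,1,\dots$:
>
> 1. Interact once and store the observation.
> 2. Call $t\ge1$ an *update time* if $n_t\ge1$ and no reset occurred in iterations $n_t,\dots,t-1$. At any other time, set $\theta_{t+1}=\theta_t$.
> 3. At an update time, compute (7), (8) and $\theta^+=\theta_t+(\bar\theta_t-\theta_t)/t$. If $\theta^+\in\bar\Theta$, set $\theta_{t+1}=\theta^+$. Otherwise *reset* to $\theta_{t+1}=0$.

Resetting is a standard way to keep a stochastic approximation bounded. We will see that it happens only finitely often.

### C. Key Differences from Closely Related Works

| Work | System | Policy | Guarantee |
|---|---|---|---|
| [1], [2] | General, constrained | DNN | KKT point, from a feasible start |
| [9] | Linear-quadratic, unconstrained | Linear | Global optimum |
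| [11] | Scalar linear-quadratic, unconstrained | Bias-free shallow ReLU | Global optimum |
| This paper | Linear, convex costs and constraints | Deep residual | Feasible and ε-optimal, with no feasible start needed |

Algorithm 1 uses neither the matrices $X,Y$ nor a critic. Theorem 2 concerns the training problem itself, so it also applies to other algorithms that find its stationary points.

## IV. Convergence Analysis

We first construct a descent direction in the space of policies and approximate it by one extra block at the input. We then show that, at a stationary point, the existing first block is small enough to act as this extra block.

### A. Uniform Regularity

Let $\gamma$ be the density of $w_t$, let $P_\mu$ be the transition kernel of a policy $\mu$, and let $\|f\|_*=\sup_s|f(s)|/(1+|s|^2)$. Write $p^\mu$ for the invariant density and $p^\mu f=\int p^\mu f\,ds$. With $c_i^\mu(s)=c_i(s,\mu(s))$, define

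$$V_i=\sum_{t\ge0}\big(P_\mu^tc_i^\mu-J_i(\mu)\big),\qquad \bar V_i(y)=\mathbb E\,V_i(y+w_1),$$

$$Q_i(s,u)=c_i(s,u)-J_i(\mu)+\bar V_i(Xs+Yu),$$

$$g_i(s)=\nabla_uQ_i(s,\mu(s)),\qquad \ell_i^\mu(f)=\int p^\mu\,g_i^\top f\,ds .$$

Unless stated otherwise, constants $K,\nu>0$ depend only on the control problem.

**Lemma 1** *(Uniform regularity).* For all policies $\mu,\mu'$:

1. $p^\mu$ exists and is unique, and $\|P_\mu^tf-p^\mu f\|_*\le Ke^{-\nu t}\|f\|_*$.
2. In stationarity, $s_0=y_0+w_0$ with independent summands, and $\mathbb E[(\gamma+|\nabla\gamma|)(s-y_0)]\le Ke^{-2\nu|s|^2}$. On each ball, $p^\mu(s)=\mathbb E\gamma(s-y_0)$ has a positive lower bound independent of $\mu$.
3. $\|V_i\|_*\le K$, and $|\nabla Q_i(s,u)|\le K(1+|s|^2)$ for $u\in\mathcal A$. Moreover $|\ell_i^\mu(f)|\le K\|f\|_\infty$, and
$$|J_i(\mu')-J_i(\mu)-\ell_i^\mu(\mu'-\mu)|\le K\|\mu'-\mu\|_\infty^2. \tag{9}$$
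4. For a fixed architecture, $\langle\nabla J_i(\theta),d\rangle=\ell_i^{\mu_\theta}(\partial_\theta\mu_\theta\,d)$, and $\nabla J_i$ is Lipschitz on bounded subsets of $\Theta$.

The proof is in Appendix A. Since $V_i(s)=Q_i(s,\mu(s))$, a smooth policy satisfies

$$\nabla V_i(s)=\nabla_sQ_i(s,\mu(s))+D\mu(s)^\top g_i(s). \tag{10}$$

A *noise controller* is a rule $u_t=\alpha(w_t,\dots,w_{t-r})$, where $r$ is finite and $\alpha$ is Lipschitz with values in $\mathcal A$. Let $J_i(\alpha)$ denote its stationary costs. Appendix B shows that these are the only competitors we need.

**Lemma 2.** For every controller $\pi$ and every $\eta>0$, some noise controller satisfies $J_i(\alpha)\le J_i(\pi)+\eta$ for all $i$.

### B. A Common Descent Direction

Put $\Delta_a=\operatorname{diam}\mathcal A$ and $\Delta_s=\Delta_a\sum_{j\ge0}\|X^jY\|$.

**Theorem 1** *(Common descent direction).* For every smooth policy $\mu$ and noise controller $\alpha$, there are maps $\bar u:\mathbb R^{n_s}\to\mathcal A$ and $v:\mathbb R^{n_s}\to\mathbb R^{n_s}$, with $|v|\le\Delta_s$, such that

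$$\ell_i^\mu(\bar u-\mu-D\mu\,v)\le J_i(\alpha)-J_i(\mu),\qquad i=0,\dots,I. \tag{11}$$

Consequently, for every $\lambda\ge0$,

$$J_\lambda(\mu)-\inf_\pi J_\lambda(\pi)\le\int p^\mu\big(\Delta_a|g_\lambda|+\Delta_s|D\mu^\top g_\lambda|\big)\,ds .$$

*Proof.* Take a two-sided stationary trajectory $(s_t,u_t,w_t)$ under $\mu$. Drive $\alpha$ by the same noise, and let $(s_t^*,u_t^*)$ be its stationary trajectory. The joint process is stationary. The difference $\delta_t=s_t^*-s_t$ satisfies

$$\delta_{t+1}=X\delta_t+Y(u_t^*-u_t)=\sum_{j\ge0}X^jY(u^*_{t-j}-u_{t-j}).$$

Thus $|\delta_t|\le\Delta_s$. With $y_{t+1}=Xs_t+Yu_t$, the pair $(\delta_{t+1},y_{t+1})$ is independent of $w_{t+1}$.

Evaluate the derivatives of $c_i$ and $Q_i$ at $(s_0,u_0)$. Convexity of $c_i$ and the definition of $Q_i$ give

$$\begin{aligned}J_i(\alpha)-J_i(\mu)&\ge\mathbb E\big[\nabla_sc_i^\top\delta_0+\nabla_uc_i^\top(u_0^*-u_0)\big]\\&=\mathbb E\big[\nabla_sQ_i^\top\delta_0+g_i(s_0)^\top(u_0^*-u_0)-\nabla\bar V_i(y_1)^\top\delta_1\big].\end{aligned}$$

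By (10), $\nabla V_i$ has polynomial growth, so $\nabla\bar V_i(y)=\mathbb E\nabla V_i(y+w_1)$. Independence and then stationarity yield

$$\mathbb E[\nabla\bar V_i(y_1)^\top\delta_1]=\mathbb E[\nabla V_i(s_1)^\top\delta_1]=\mathbb E[\nabla V_i(s_0)^\top\delta_0].$$

Substituting (10), we obtain

$$J_i(\alpha)-J_i(\mu)\ge\mathbb E\big[g_i(s_0)^\top\big(u_0^*-\mu(s_0)-D\mu(s_0)\delta_0\big)\big].$$

This is (11) with $\bar u(s)=\mathbb E[u_0^*\mid s_0=s]$ and $v(s)=\mathbb E[\delta_0\mid s_0=s]$. The last claim follows from Lemma 2. ∎

### C. Realizing the Direction with One Block

The term $D\mu\,v$ becomes arbitrarily large and irregular as the policy sharpens, which makes it hard for a readout layer to represent. However, it is the first-order effect of displacing the policy's input by $v$. The next two lemmas show that this displacement can be approximated uniformly in $\mu$.

**Lemma 3.** Let $\mu$ be smooth and let $e$ be a bounded $C^1$ vector field. Then

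$$|\ell_i^\mu(D\mu\,e)|\le K\int(1+|s|^2)\big(p^\mu|e|+|\operatorname{div}(p^\mu e)|\big)\,ds .$$

*Proof.* Assume the right side is finite. By (10) and integration by parts,

$$\ell_i^\mu(D\mu\,e)=-\int V_i\operatorname{div}(p^\mu e)\,ds-\int p^\mu\,\nabla_sQ_i(s,\mu(s))^\top e\,ds .$$

There is no boundary term, because $V_ip^\mu e$ and its divergence are integrable. Now apply Lemma 1.3. ∎

**Lemma 4** *(Uniform approximation).* For every $\eta>0$ there are $m_0$ and $M$ with the following property. For every $m\ge m_0$, every smooth policy $\mu$ and every controller $\pi$, there are $\hat W$ with $\|\hat W\|\le M$ and $\hat B\in\mathcal A^m$ such that

$$\ell_i^\mu(\hat B\psi-\mu+D\mu\,\hat W\phi)\le J_i(\pi)-J_i(\mu)+\eta,\qquad i=0,\dots,I. \tag{12}$$

*Proof.* The vectors $J(\pi)$ form a bounded set. By Lemma 2, there is a finite family of noise controllers such that each $\pi$ has a member $\alpha$ with $J_i(\alpha)\le J_i(\pi)+\eta/4$ for all $i$. It therefore suffices to approximate (11) for one fixed $\alpha$, uniformly in $\mu$.

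Since $w_0$ is independent of the past,

$$p^\mu(s)v(s)=\mathbb E[\delta_0\,\gamma(s-y_0)],\qquad p^\mu(s)\bar u(s)=\mathbb E[\alpha(s-y_0,w_{-1},\dots,w_{-r})\,\gamma(s-y_0)]. \tag{13}$$

By the lower bound in Lemma 1.2, on each ball $\bar u$ is Lipschitz and $v$ is bounded in $C^2$, with constants independent of $\mu$.

*The readout.* Give $\hat B$ the columns $\bar u(k_j)$. Then

$$|\hat B\psi(s)-\bar u(s)|\le\min\Big\{\Delta_a,\ K(s)\sum_j\psi_j(s)\min\{1,|s-k_j|\}\Big\},$$

where $K(s)$ is independent of $\mu$ and $m$. Also $p^\mu|g_i|\le Ke^{-\nu|s|^2}$. By (3) and dominated convergence, $|\ell_i^\mu(\hat B\psi-\bar u)|\le\eta/4$ for all large $m$, uniformly in $\mu$.

*The tail of $v$.* Let $\chi$ be a smooth, compactly supported cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le1$, equal to one on a large ball. By (13) and Lemma 1.2, both $p^\mu|v|$ and $|\operatorname{div}(p^\mu v)|$ are at most $Ke^{-2\nu|s|^2}$. Lemma 3 then gives $|\ell_i^\mu(D\mu\,(1-\chi)v)|\le\eta/4$ for a ball whose radius is independent of $\mu$.

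*The main part of $v$.* Put $\|e\|_{\rm G}=\int(|e|+|De|)e^{-\nu|s|^2}ds$. Lemmas 1.2 and 3 give $|\ell_i^\mu(D\mu\,e)|\le K\|e\|_{\rm G}$. By the Arzelà–Ascoli theorem, the fields $\chi v$, as $\mu$ varies, form a totally bounded set in this norm.

Hornik's theorem [23, Thm. 4] states that one-hidden-layer tanh networks are dense among $C^1$ functions of finite norm, in the first-order $L^1$ Sobolev norm of any finite measure. By dominated convergence, their inner weights may be taken from our dense sequence. Approximating each point of a finite net gives finitely many matrices, padded with zeros as $m$ grows. For every $\mu$, one of them satisfies $K\|\chi v+\hat W\phi\|_{\rm G}\le\eta/4$. Let $M$ be the largest of their norms.

Adding the four errors to (11) proves (12). ∎

### D. Stationarity Makes the First Block Small

Write (2) as $h_n=h_{n-1}+f_{z_n}(h_{n-1})$, where $h=(x,o)$, $h_0=(s,0)$ and $f_{(W,B)}(h)=(W\phi(x),B\psi(x))$. The output is $\mu_\theta(s)=o_L$, and $f_z$ is linear in $z$. Choose $F=F(m)\ge1$ so that $f_z$ and its first two derivatives are bounded by $F\|z\|$.

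Put $S=\sqrt{2\bar R/\rho}$. On $\bar\Theta$,

$$\sum_n\|z_n\|\le S,\qquad \max_n\|z_n\|\le S/\sqrt L. \tag{14}$$

Hence any composition of consecutive blocks has Jacobian norm at most $e^{FS}$. The bound $S$ does not shrink with width or depth.

**Lemma 5.** Fix $m$ and $\rho>0$. For all sufficiently large $L$, every $\theta\in\bar\Theta$ that is $\lambda$-stationary for some $\lambda\ge0$ with $\|\lambda\|_1\le1+\Lambda$ satisfies

$$\rho L\|z_1\|\le\sqrt{8\rho\bar R}.$$

*Proof.* Fix $n<L$ and put $z=z_n$, $z'=z_{n+1}$, $r=\max\{\|z\|,\|z'\|\}$ and $b=\|z-z'\|$. Perturb these two blocks to $(z-te,z'+te)$.

Both $e=z$ and $e=-z'$ are feasible for $t\in[0,1]$. Indeed, at $t=1$ they give $(0,z+z')$ and $(z+z',0)$, and $q\mathcal A+q'\mathcal A=(q+q')\mathcal A$.

With $h=h_{n-1}$ and $h'=h+f_z(h)$, the derivative of $h_{n+1}$ at $t=0$ is

$$f_e(h')-f_e(h)-Df_{z'}(h')f_e(h)=Df_e(h)f_z(h)-Df_{z'}(h)f_e(h)+\mathrm{rem},$$

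where $|\mathrm{rem}|\le2F^3\|e\|r^2$. The leading term equals $Df_{z-z'}f_z$ when $e=z$, and $-Df_{z'}f_{z-z'}$ when $e=-z'$. In both cases its norm is at most $F^2\|e\|b$.

Pass this perturbation through the remaining blocks and apply Lemma 1.3. The derivative of $J_\lambda$ is at most $K_1\|e\|(b+r^2)$ in absolute value, where $K_1=K(1+\Lambda)F^3e^{FS}$ is independent of $L$. The derivative of $R$ is $\rho L\langle z'-z,e\rangle$. With $\tau=K_1/(\rho L)$, condition (5) therefore gives

$$\langle z-z',z\rangle\le\tau\|z\|(b+r^2),\qquad\langle z'-z,z'\rangle\le\tau\|z'\|(b+r^2). \tag{15}$$

Adding these inequalities yields $b^2\le2\tau r(b+r^2)$. Thus either $b\le r^2$ or $b\le4\tau r$.

Put $\tau'=4\tau+S/\sqrt L$. By (14), both $b$ and $r^2$ are at most $\tau'r$. For large $L$ we have $\tau'\le1/2$, and then $r\le\|z\|+b$ implies $r\le2\|z\|$. The first inequality in (15) and the Cauchy–Schwarz inequality now give

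$$\|z_{n+1}\|\ge(1-4\tau\tau')\|z_n\|.$$

Since $4L\tau\tau'=4K_1\tau'/\rho\to0$, for large $L$ every block satisfies $\|z_n\|\ge\|z_1\|/2$. Hence $\bar R\ge R(\theta)\ge\rho L^2\|z_1\|^2/8$, which is the claim. ∎

### E. The Landscape

**Theorem 2** *(No spurious stationary points).* Let Assumption 1 hold and let $\epsilon\in(0,1]$. There are thresholds such that the following holds whenever $m\ge m_0$, $0<\rho\le\rho_0(m)$ and $L\ge L_0(m,\rho)$.

1. If $\theta\in\bar\Theta$ is $\lambda$-stationary, with $\lambda\ge0$ and $\|\lambda\|_1\le1+\Lambda$, then $J_\lambda(\theta)\le J_\lambda(\pi)+\epsilon$ for every controller $\pi$.
2. Every stationary point of $\Phi$ in $\bar\Theta$ satisfies
$$J_i(\theta)\le0\quad(i=1,\dots,I),\qquad J_0(\theta)\le J^*+\epsilon .$$
3. Every point of $\bar\Theta$ that is stationary over $\Theta$ for $\max_{i\ge1}J_i+R$ satisfies $\max_{i\ge1}J_i(\theta)\le\epsilon-\kappa$. For $\epsilon\le\kappa$, the regularized violation thus has no undesired point in $\bar\Theta$.

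*Proof.* Take $m_0$ and $M$ from Lemma 4 with $\eta=\epsilon/(3+3\Lambda)$. Put $M_m=M+\sqrt m\,\Delta_a$ and $\rho_0=\epsilon^2/(72\bar RM_m^2)$.

*Part 1.* Let $\mu=\mu_\theta$, and take $(\hat W,\hat B)$ from Lemma 4 for $\mu$ and $\pi$. Define $\theta'\in\Theta$ by

$$z_1'=(W_1+\hat W,\hat B),\qquad z_n'=(W_n,0)\quad(n\ge2).$$

Write $\mu(s)=B_1\psi(s)+\tilde\mu(x_1)$, where $\tilde\mu$ is the network formed by blocks $2,\dots,L$. Then

$$\partial_\theta\mu_\theta\,(\theta'-\theta)=\hat B\psi-\mu+D\tilde\mu(x_1)\hat W\phi .$$

We have $D\mu-D\tilde\mu(x_1)=B_1D\psi+D\tilde\mu(x_1)W_1D\phi$, whose norm is at most $2Fe^{FS}S/\sqrt L$. For large $L$, replacing $D\tilde\mu(x_1)$ by $D\mu$ therefore changes $\ell^\mu_\lambda$ by at most $\epsilon/3$. By (12),

$$\langle\nabla J_\lambda(\theta),\theta'-\theta\rangle\le J_\lambda(\pi)-J_\lambda(\theta)+2\epsilon/3 .$$

By Lemma 5,

$$\langle\nabla R(\theta),\theta'-\theta\rangle=\rho L\Big(\langle z_1,(\hat W,\hat B)\rangle-\sum_n\|B_n\|^2\Big)\le M_m\sqrt{8\rho\bar R}\le\epsilon/3 .$$

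The two left sides have a nonnegative sum by (5). This proves part 1.

*Part 2.* Let $\lambda$ satisfy (5) and (6). Then $J_\lambda(\theta)\ge J_0(\theta)\ge-\bar C$. Applying part 1 to the strictly feasible controller gives

$$\kappa\sum_{i\ge1}\lambda_i\le2\bar C+\epsilon<\kappa\Lambda .$$

If $\theta$ were infeasible, (6) would force $\sum_{i\ge1}\lambda_i=\Lambda$. So $\theta$ is feasible and $J_\lambda(\theta)=J_0(\theta)$. For every feasible $\pi$, part 1 gives $J_0(\theta)\le J_0(\pi)+\epsilon$.

*Part 3.* Such a point is $\lambda$-stationary for a probability vector $\lambda$ supported on the maximizing constraints. Apply part 1 to the strictly feasible controller. ∎

### F. Global Convergence of Algorithm 1

In this subsection the architecture is fixed, and constants may depend on it and on the algorithm's parameters.

**Lemma 6** *(Consistency).* If $\sigma>0$, then almost surely, along update times,

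$$e_t:=\max_i\big(|\hat J_i^t-J_i(\theta_t)|+\|\hat g_i^t-\nabla J_i(\theta_t)\|\big)=O(t^{-1/8}).$$

The proof is in Appendix C.

**Theorem 3** *(Global convergence).* Let $\sigma>0$ and choose $m,\rho,L$ as in Theorem 2. From every $\theta_0\in\bar\Theta$, feasible or not, Algorithm 1 almost surely satisfies

$$\limsup_{t\to\infty}J_0(\theta_t)\le J^*+\epsilon,\qquad\limsup_{t\to\infty}J_i(\theta_t)\le0\quad(i=1,\dots,I).$$

*Proof.* Work on the event of Lemma 6, and put $d_t=\bar\theta_t-\theta_t$ at update times. The estimates are bounded, so the $d_t$ are bounded. Comparing the values of (8) at $\bar\theta_t$ and $\theta_t$ gives

$$\mathcal P\big(J(\theta_t)+DJ(\theta_t)d_t\big)+R(\bar\theta_t)\le\Phi(\theta_t)-\zeta\|d_t\|^2+O(e_t).$$

Convexity of $\mathcal P$ and $R$, together with Lemma 1.4, then yields

$$\Phi(\theta_t+d_t/t)\le\Phi(\theta_t)-\zeta\|d_t\|^2/t+O(t^{-9/8}). \tag{16}$$

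The errors are summable. After a sufficiently late reset, all later tentative points therefore have $\Phi\le\Phi(0)+1$, and (4) prevents another reset. Thus there are finitely many resets, and every large $t$ is an update time. Summing (16) gives $\sum_t\|d_t\|^2/t<\infty$.

Suppose a limit point $\theta^*$ is not stationary for $\Phi$. With exact values and gradients at $\theta^*$, the solution of (8) then differs from $\theta^*$. This solution depends continuously on the data, by strong convexity. Hence there are $c,r>0$ such that $\|d_t\|\ge c$ for all large $t$ with $\|\theta_t-\theta^*\|\le2r$.

The steps taken from this ball have finite total length, because $\|d_t\|/t\le\|d_t\|^2/(ct)$. After a sufficiently late visit within distance $r$ of $\theta^*$, the iterates therefore never leave the ball. This gives $\sum_tc^2/t<\infty$, a contradiction.

Every limit point is thus stationary and lies in the compact set $\bar\Theta$. Theorem 2 completes the proof. ∎

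*Remark 1 (Eventual feasibility).* Tightening the constraints by $\eta\in(0,\kappa/2]$ increases $J^*$ by at most $2\bar C\eta/\kappa$. To see this, select the strictly feasible controller at time zero with probability $\eta/\kappa$. Theorem 3 for the tightened problem makes every iterate strictly feasible from some time on.

### G. A Rate in the Depth

The threshold $L_0$ obtained above is exponential in $\rho^{-1/2}$, because Theorem 2 must cover every stationary point. Much less depth is needed if blocks are added one at a time at the input.

Fix $\eta>0$, and take $m\ge m_0$ and $M$ from Lemma 4. For $\|W\|\le M$ and $B\in\mathcal A^m$, put

$$\mu_{\beta,W,B}(s)=(1-\beta)\,\mu(s+\beta W\phi(s))+\beta B\psi(s),$$

$$A_i^\mu(W,B)=\ell_i^\mu(B\psi-\mu+D\mu\,W\phi).$$

**Lemma 7.** There is a constant $K'$, independent of the smooth policy $\mu$ and of $(W,B)$, such that

$$|J_i(\mu_{\beta,W,B})-J_i(\mu)-\beta A_i^\mu(W,B)|\le K'\beta^2,\qquad\beta\in[0,1].$$

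The proof is in Appendix D. Start from $\mu^0=0$. At stage $k$, minimize the convex function $\mathcal P(J(\mu^k)+A^{\mu^k}(W,B))$ over the above set. With the minimizer and $\beta_k=2/(k+2)$, set $\mu^{k+1}=(\mu^k)_{\beta_k,W,B}$. Then $\mu^L$ is a depth-$L$ network (2) with parameter in $\Theta$.

**Theorem 4** *(Block-by-block training).* For $L\ge1$, put $\epsilon_L=(1+\Lambda)\big(\eta+4K'/(L+2)\big)$. Then

$$J_0(\mu^L)\le J^*+\epsilon_L,\qquad J_i(\mu^L)\le\kappa\epsilon_L\quad(i\ge1).$$

*Proof.* By Lemma 4 and monotonicity of $\mathcal P$, the minimum at each stage is at most $J^*+(1+\Lambda)\eta$. Put $E_k=\mathcal P(J(\mu^k))-J^*-(1+\Lambda)\eta$. Lemma 7 and convexity give the Frank–Wolfe recursion

$$E_{k+1}\le(1-\beta_k)E_k+(1+\Lambda)K'\beta_k^2 .$$

Induction yields $E_L\le4(1+\Lambda)K'/(L+2)$. Hence $J_0(\mu^L)+\Lambda G\le J^*+\epsilon_L$, where $G=\max\{0,J_1(\mu^L),\dots,J_I(\mu^L)\}$.

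Selecting the strictly feasible controller with probability $G/(G+\kappa)$, and $\mu^L$ otherwise, gives a feasible controller. Thus $J^*\le J_0(\mu^L)+2\bar CG/\kappa$. It follows that $G/\kappa\le(\Lambda-2\bar C/\kappa)G\le\epsilon_L$. ∎

## V. Width Alone Is Not Enough

Consider the scalar CLQR

$$s_{t+1}=u_t+w_{t+1},\quad w_t\sim\mathcal N(0,16^{-2}),\quad\mathcal A=[0,1],\quad C_0=s^2,\quad C_1=s^2-\tfrac14 .$$

The input $u=0$ is optimal and strictly feasible, and $J^*=1/256$.

Let $h=1/\lfloor\sqrt m\rfloor$, and take centers $k_j=jh$ for $m$ consecutive integers starting at $-\lfloor m/2\rfloor$. On $[k_j,k_{j+1}]$, with $t=(s-k_j)/h$, set $\psi_{j+1}=6t^5-15t^4+10t^3$ and $\psi_j=1-\psi_{j+1}$. Beyond each end of the grid, the corresponding end feature equals one. These features satisfy (3), so Theorem 2 applies to deep networks built from them.

**Theorem 5** *(Separation).* For every sufficiently large $m$, there is $B\in[0,1]^m$ such that $\mu=B\psi$ has $J_0(\mu)>1/2$ and $J_1(\mu)>1/4$, and:

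1. If $L=1$ and $\rho>0$ is sufficiently small, then $(0,B)\in\bar\Theta$ is a strict local minimizer of $\Phi$.
2. If $\rho=0$, then at every depth the point with $z_1=(0,B)$ and all other blocks zero is stationary for $\Phi$.

*Proof.* Let the entries of $B$ be $b_j=1$ for $k_j\in[0,1]$ and $b_j=0$ otherwise. Then $\mu$ equals the indicator of $[0,1]$ outside two cells of length $h$. The two costs have the same relative value function, so we drop their index.

We have $V(s)=s^2-J_0(\mu)+\bar V(\mu(s))$, and $\bar V$ is bounded on $[0,1]$ uniformly in $m$. Put $H(u)=\Pr(u+w_1\in[0,1])$. Convolution with $\gamma$ gives, in $C^1[0,1]$,

$$\bar V(u)=u^2+\text{const}+\big(\bar V(1)-\bar V(0)\big)H(u)+O(h).$$

Since $H(0)=H(1)$, it follows that $\bar V(1)-\bar V(0)=1+O(h)$. Hence

$$\bar V'(u)=\Gamma(u)+O(h),\qquad\Gamma(u)=2u+\gamma(u)-\gamma(1-u).$$

Here $\gamma(0)=16/\sqrt{2\pi}$, so $\Gamma(0)>6$ and $\Gamma(1)<-4$. Also $u\gamma(u)\le(2\pi e)^{-1/2}<1/4$.

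Now $\partial J_0/\partial b_j=\int p^\mu\psi_j\bar V'(\mu)\,ds$. If $\mu$ is constant on the support of $\psi_j$, this is positive for $b_j=0$ and negative for $b_j=1$. Each of the four remaining features covers one constant cell and one transition cell, with integral $h/2$ on each.

- If $b_j=1$, then $\mu=\psi_j$ on the transition cell, where $\psi_j\Gamma(\mu)\le2\psi_j+1/4$. So $\int\psi_j\Gamma(\mu)\le-2h+5h/4=-3h/4$.
- If $b_j=0$, then $\mu=1-\psi_j$ there, and $\psi_j\Gamma(\mu)\ge-1/4$. So $\int\psi_j\Gamma(\mu)\ge3h-h/4$.

Near these cells $p^\mu$ is Lipschitz and bounded below, uniformly in $m$. The signs are therefore the same for $\partial J_0/\partial b_j$ when $m$ is large.

Thus $B$ is a vertex of $[0,1]^m$ from which every feasible direction strictly increases both costs to first order. This persists under small weight decay. At depth one, $W_1$ enters only through $R$, which proves part 1.

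For part 2, the derivatives in all $W_n$ vanish because the later readouts are zero. Any feasible readouts satisfy $\sum_nB_n'\in[0,1]^m$, so (5) follows from the same signs.

Finally, $J_0(\mu)=1/256+p^\mu(\mu^2)=1/256+H(0)+O(h)$. This exceeds $1/2$ for large $m$, because $H(0)=1/2-\Pr(w_1>1)$. ∎

In this example, improvement requires moving the jump of the policy near $s=1$. A small change of the readout can only lower one side of the jump or raise the other, and both increase the cost. A residual block moves the jump directly.

## VI. Conclusion

For linear Gaussian systems with convex costs and constraints, a deep residual policy with weight decay turns a stationarity guarantee into a guarantee of feasibility and global near-optimality. A feasible initialization is then unnecessary. A shallow policy with the same features fails however wide it is.

The results have limits. The width threshold comes from a compactness argument, and we claim no polynomial dependence on the dimension. The hidden features are frozen, although the policy is nonlinear in its trained weights. The rate in Theorem 4 assumes exact gradients. The wireless and navigation examples of [1] are not convex and are not covered. It remains open whether polynomial depth suffices in Theorem 2.

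## Appendix A: Proof of Lemma 1

*Part 1.* We use Harris' theorem in the form of [24]. Suppose that $U\ge0$ and $PU\le qU+K$ with $q<1$. Suppose also that, on $\{U\le r\}$ for some $r>2K/(1-q)$, the measures $P(s,\cdot)$ dominate a common measure of mass $a>0$. Then $P$ has a unique invariant law and converges to it geometrically in the norm $\sup|f|/(1+U)$. The constants depend only on $q,K,r,a$.

Let $U$ be the square of a Euclidean norm in which $X$ is a contraction. The drift condition holds uniformly in $\mu$ because $\mathcal A$ is bounded. On a sublevel set, $|Xs+Y\mu(s)|\le r'$ for a fixed $r'$. The transition density there dominates $\inf_{|y|\le r'}\gamma(\cdot-y)$.

*Part 2.* In stationarity,

$$y_0=\sum_{j\ge1}X^jw_{-j}+\sum_{j\ge0}X^jYu_{-j-1}.$$

The first sum has a fixed Gaussian law and the second is bounded. Hence $y_0$ has Gaussian tails uniformly in $\mu$. Splitting according to whether $|y_0|\le|s|/2$ gives the upper bound. Restricting to a fixed ball that contains $y_0$ with probability at least $1/2$ gives the lower bound.

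*Part 3.* Part 1 bounds $\|V_i\|_*$. Differentiating the Gaussian kernel bounds the first two derivatives of $\bar V_i$ by $K(1+|y|^2)$. This gives the bounds on $\nabla Q_i$ and $\ell_i^\mu$. It also shows that $\nabla_uQ_i$ is $K(1+|s|^2)$-Lipschitz in $u\in\mathcal A$.

For $\hat f=\sum_{t\ge0}(P_\mu^tf-p^\mu f)$, invariance gives

$$p^{\mu'}f-p^\mu f=p^{\mu'}(P_{\mu'}-P_\mu)\hat f=O(\|f\|_*\|\mu'-\mu\|_\infty). \tag{17}$$

Take $f=Q_i(\cdot,\mu')-Q_i(\cdot,\mu)$. Then $J_i(\mu')-J_i(\mu)=p^{\mu'}f$ and $\|f\|_*\le K\|\mu'-\mu\|_\infty$. Applying (17) and expanding $Q_i$ in $u$ proves (9).

*Part 4.* The first two $\theta$-derivatives of $\mu_\theta(s)$ are bounded on bounded parameter sets, uniformly in $s$. So (9) gives a first-order expansion of $J_i(\theta)$ with a uniformly quadratic remainder.

Let $t=\|\theta-\theta'\|\le1$. Apply this expansion to the three pairs among $\theta$, $\theta'$ and $\theta'+t(\vartheta-\theta')$, for $\vartheta$ in a fixed ball contained in $\Theta$. This gives $|\langle\nabla J_i(\theta)-\nabla J_i(\theta'),\vartheta-\theta'\rangle|=O(t)$. Varying $\vartheta$ over the ball proves the Lipschitz bound. ∎

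## Appendix B: Proof of Lemma 2

Under $\pi$, put $\alpha_t(w_t,\dots,w_1)=\mathbb E[u_t\mid w_1,\dots,w_t]\in\mathcal A$. Conditioning also on later noise does not change this expectation. Hence

$$\mathbb E[s_t\mid w_1,\dots,w_t]=X^ts_0+\sum_{j<t}X^j\big(w_{t-j}+Y\alpha_{t-j-1}(w_{t-j-1},\dots,w_1)\big).$$

By Jensen's inequality, the conditional mean state and input have expected costs at most $\mathbb E\,c_i(s_t,u_t)$. Shift time so that each of these pairs is a function of the same sequence $(w_0,w_{-1},\dots)$, and average over $t<T$. By Jensen's inequality again, the averaged pair has costs at most $T^{-1}\sum_{t<T}\mathbb E\,c_i(s_t,u_t)$.

The averaged input is $\bar\alpha=T^{-1}\sum_{t<T}\alpha_t$. At lag $j$, the averaged state and the stationary response to $\bar\alpha$ differ in at most $j+1$ of the $T$ terms. Their $L^2$ distance is therefore $O\big(T^{-1}\sum_j(j+1)\|X^j\|\big)=O(1/T)$.

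Expected costs are Lipschitz on bounded subsets of $L^2$. So $J_i(\bar\alpha)\le J_i(\pi)+\eta/2$ for all $i$ when $T$ is large. Finally, approximate $\bar\alpha$ in Gaussian $L^2$ by a Lipschitz map and project its values onto $\mathcal A$. The stationary response is $L^2$-continuous in the input, so the additional cost can be made at most $\eta/2$. ∎

## Appendix C: Proof of Lemma 6

Fix a large $t$ and write $T=T_t$, $N=N_t$ and $\vartheta=\theta_{n_t}$. Let $\mathcal F_l$ be the history up to $s_l$, excluding $a_l$.

*Frozen parameter.* First suppose that $\vartheta$ is used from time $n_t$ on. Let $Z_l$ be the $l$-th summand of the gradient estimate in (7), with each score evaluated at $\vartheta$ as

$$\sigma^{-2}\partial_\theta\mu_\vartheta(s_j)^\top(a_j-\mu_\vartheta(s_j)).$$

Gaussian integration by parts shows that, given $s_j$, the expectation of $\sigma^{-1}\xi_jC_i(s_l,a_l)$ is $\nabla_uc_i(s_j,u)$ if $l=j$. If $l>j$, it is

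$$\nabla_u\,\mathbb E\big[(P_{\mu_\vartheta}^{\,l-j-1}c_i^{\mu_\vartheta}-J_i(\vartheta))(Xs_j+Yu+w)\big],$$

where $w$ has density $\gamma$. Both derivatives are taken at $u=\mu_\vartheta(s_j)$. Summing over the lags and using Lemma 1, the stationary mean of $Z_l$ is $\nabla J_i(\vartheta)+O(e^{-\nu N})$.

Moreover, $\mathbb E[Z_l\mid\mathcal F_{l-N}]$ is a function of $s_{l-N}$ with weighted norm $O(N)$. Lemma 1.1 gives

$$\|\mathbb E[Z_l\mid\mathcal F_{l-2N}]-\nabla J_i(\vartheta)\|\le KNe^{-\nu N}(1+|s_{l-2N}|^2).$$

The variables $Z_l-\mathbb E[Z_l\mid\mathcal F_{l-2N}]$ split, by residue modulo $2N+1$, into martingale difference sequences. Each variable has $L^{40}$ norm $O(N)$. By Burkholder's inequality, their average has $L^{40}$ norm $O(N^{3/2}T^{-1/2})$. Markov's inequality shows that

$$\Big\|T^{-1}\sum_lZ_l-\nabla J_i(\vartheta)\Big\|>t^{-1/8} \tag{18}$$

has probability $O(t^{-4})$. The same argument applies to the cost estimate.

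*Moving parameter.* Consider the process that follows Algorithm 1, except that it freezes the current parameter instead of performing any reset in $[n_t,t-1]$. It coincides with the algorithm when $t$ is an update time.

Comparing the values of (8) at $\bar\theta_l$ and $\theta_l$ gives $\|\bar\theta_l-\theta_l\|=O(\log l)$. Throughout the window, the parameter is therefore within $O(t^{-1/2}\log t)$ of $\vartheta$.

The moving and frozen processes differ only in the means of their Gaussian actions. Under the frozen law, their likelihood ratio has second moment at most

$$\exp\big(O((T+2N)\,t^{-1}\log^2t)\big)\le2 .$$

By the Cauchy–Schwarz inequality, (18) has probability $O(t^{-2})$ for the moving process.

The score is $K(1+|a|)$-Lipschitz in the parameter. Replacing the scores at $\vartheta$ by the stored ones thus changes the estimate by $O(t^{-1/2}\log^3t)$ in $L^{40}$. The targets $J_i$ and $\nabla J_i$ change by $O(t^{-1/2}\log t)$. For large $t$, the projection $\Pi_t$ cannot increase the error. The Borel–Cantelli lemma completes the proof. ∎

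## Appendix D: Proof of Lemma 7

Constants here may depend on $m$ and $M$, but not on $\mu$. Choose $\beta_*\in(0,1]$ such that $\beta_*\|WD\phi\|_\infty\le1/2$ whenever $\|W\|\le M$.

For $\beta\le\beta_*$, the map $s\mapsto s+\beta W\phi(s)$ is a diffeomorphism. Let $G_\beta$ be its inverse. The maps $G_\beta-\mathrm{id}$ and $DG_\beta$, and their first two $\beta$-derivatives, are uniformly bounded.

Run $\mu_{\beta,W,B}$ and change variables to $x_t=s_t+\beta W\phi(s_t)$. The input becomes

$$u_\beta(x)=(1-\beta)\mu(x)+\beta B\psi(G_\beta x).$$

The cost becomes $c_\beta(x)=c_i(G_\beta x,u_\beta(x))$, and the kernel $P_\beta$ has density

$$\gamma\big(G_\beta x'-XG_\beta x-Yu_\beta(x)\big)\det DG_\beta(x').$$

Differentiating these expressions in $\beta$ never differentiates $\mu$. The argument of $\gamma$ is $x'-Xx$ plus a bounded term, so $\|\partial_\beta^jP_\beta f\|_*\le K\|f\|_*$ for $j=1,2$. Also, $\partial_\beta c_\beta$ is bounded and Lipschitz in $\beta$ in the norm $\|\cdot\|_*$. Consequently,

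$$c_\beta+P_\beta V_i-V_i-J_i(\mu)=\beta f+O(\beta^2)$$

in that norm, for a function $f$ independent of $\beta$ with $\|f\|_*\le K$.

Integrate against the invariant law $p_\beta$ of $x_t$, whose second moment is uniformly bounded. As in (17), $p_\beta f-p^\mu f=p_\beta(P_\beta-P_\mu)\hat f=O(\beta)$. Thus

$$J_i(\mu_{\beta,W,B})-J_i(\mu)=\beta\,p^\mu f+O(\beta^2)$$

uniformly in $\mu$. For each fixed smooth $\mu$, (9) identifies the derivative $p^\mu f$ as $A_i^\mu(W,B)$. In particular, $|A_i^\mu(W,B)|\le K$. For $\beta>\beta_*$, all terms in the claimed inequality are uniformly bounded, so it holds after enlarging $K'$. ∎

## References

[1] K. Wang, A. Liu, and B. Lin, "Single-loop deep actor-critic for constrained reinforcement learning with provable convergence," arXiv:2306.06402.

[2] C. Tian, A. Liu, G. Huang, and W. Luo, "Successive convex approximation based off-policy optimization for constrained reinforcement learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

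[3] A. Liu, V. K. N. Lau, and B. Kananian, "Stochastic successive convex approximation for non-convex constrained stochastic optimization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] M. Yu, Z. Yang, M. Kolar, and Z. Wang, "Convergent policy optimization for safe reinforcement learning," *NeurIPS*, 2019.

[5] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, 2021.

[6] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," *Oper. Res.*, 2024.

[7] L. Wang, Q. Cai, Z. Yang, and Z. Wang, "Neural policy gradient methods: Global optimality and rates of convergence," *ICLR*, 2020.

[8] F. Wolf, I. Fatkhullin, and N. He, "Global optimality for constrained exploration via penalty regularization," arXiv:2604.28144.

[9] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

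[10] Y. Han, M. Razaviyayn, and R. Xu, "Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators," arXiv:2303.08431.

[11] J. A. Rodriguez-Gil and C. A. Uribe, "Training dynamics and induced preconditioning of ReLU policy gradient for scalar LQR," arXiv:2604.22138.

[12] "Exact mirror geometry of ReLU policy gradient for homogeneously constrained LQR: The scalar case," arXiv:2612.46968.

[13] X. Chen, E. Minasyan, J. Lee, and E. Hazan, "Provable regret bounds for deep online learning and control," arXiv:2110.07807.

[14] M. Zhou and J. Lu, "A policy gradient framework for stochastic optimal control problems with global convergence guarantee," arXiv:2302.05816.

[15] M. Hardt and T. Ma, "Identity matters in deep learning," *ICLR*, 2017.

[16] P. Bartlett, S. Evans, and P. Long, "Representing smooth functions as compositions of near-identity functions with implications for deep network optimization," arXiv:1804.05012.

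[17] Y. Lu, C. Ma, Y. Lu, J. Lu, and L. Ying, "A mean field analysis of deep ResNet and beyond," *ICML*, 2020.

[18] H. Owhadi, "Do ideas have shape? Idea registration as the continuous limit of artificial neural networks," *Physica D*, 2023.

[19] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.

[20] M. A. Hanson, "On sufficiency of the Kuhn–Tucker conditions," *J. Math. Anal. Appl.*, vol. 80, 1981.

[21] A. Nitanda and T. Suzuki, "Functional gradient boosting based on residual network perception," *ICML*, 2018.

[22] J. Baxter and P. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artif. Intell. Res.*, vol. 15, 2001.

[23] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, 1991.

[24] M. Hairer and J. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
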